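# THE FORWARD-BACKWARD RESIDUAL AS A FUNCTION OF THE STEP SIZE IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Hilbert space, the residual of a forward-backward step increases with the step size. We study how far this fails in Banach spaces. In every real Banach space, the best constant comparing the residuals of two step sizes is the Lipschitz constant of the radial projection. In a uniformly convex and $q$-uniformly smooth space, the number of fluctuations of a given relative size has an explicit bound, of exponential type, that does not depend on the operators. If the backward operator is $m$-accretive and completely accretive in $L_p$, $1<p<\infty$, a variation inequality holds with exponent $\max\{p,p/(p-1)\}$. In $L_p[0,1]$, $p\ne2$, this exponent is optimal even for the decreases of the residual. As an application, we bound the fluctuations of viscosity approximating curves.

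**Key Words and Phrases:** Accretive operator, forward-backward splitting, resolvent, radial projection, fluctuation bound, viscosity approximation.

**2020 Mathematics Subject Classification:** 47H06, 47H09, 47J25, 46B20.

## 1. Introduction and preliminaries

Throughout, $E\neq\{0\}$ is a real Banach space and $\langle\cdot,\cdot\rangle$ is its pairing with $E^*$. For $q>1$, we write $q'=q/(q-1)$. If $E$ is smooth, $\mathfrak j_q(x)$ denotes the functional with $\langle x,\mathfrak j_q(x)\rangle=\|x\|^q$ and $\|\mathfrak j_q(x)\|=\|x\|^{q-1}$. The modulus of convexity is

$$\delta_E(\epsilon)=\inf\left\{1-\left\|\tfrac{x+y}2\right\|:\ \|x\|\le1,\ \|y\|\le1,\ \|x-y\|\ge\epsilon\right\}.$$

It is nondecreasing and satisfies $\delta_E(\epsilon)\le\epsilon$. The space is uniformly convex if $\delta_E>0$ on $(0,2]$. It is $q$-uniformly smooth, $1<q\le2$, if its modulus of smoothness is $O(t^q)$. For $1<p<\infty$, the space $L_p$ is $\min\{p,2\}$-uniformly smooth and its modulus of convexity is of power type; see [15].

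An operator $P:E\to2^E$ is accretive if

$$\|y-\tilde y\|\le\|y-\tilde y+\lambda(a-\tilde a)\|,\qquad a\in Py,\ \tilde a\in P\tilde y,\ \lambda>0.$$

By Kato's lemma [8], this means that, for $y\ne\tilde y$, some norming functional of $y-\tilde y$ is nonnegative at $a-\tilde a$. The operator is $m$-accretive if, moreover, the resolvent $J_r^P=(Id+rP)^{-1}$ is defined on all of $E$ for every $r>0$.

An operator $P$ in $L_p(\mu)$ is completely accretive [4] if, for the same $y,\tilde y,a,\tilde a,\lambda$,

$$\int\psi(y-\tilde y)\,d\mu\le\int\psi\big(y-\tilde y+\lambda(a-\tilde a)\big)\,d\mu \tag{1.1}$$

for every convex lower semicontinuous $\psi:\mathbb R\to[0,\infty]$ with $\psi(0)=0$. Its resolvents are then nonexpansive for every $L_s$-distance, $1\le s\le\infty$. Nonlinear diffusion operators of $p$-Laplacian type are standard examples.

Let $P$ be $m$-accretive, let $Q:E\to E$ be any mapping, and fix $x\in E$. The forward-backward step and its residual are

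$$T_rx=J_r^P(x-rQx),\qquad \rho(r)=\|x-T_rx\|,\qquad r>0.$$

Note that $T_rx$ is the resolvent at $x$ of the $m$-accretive operator $y\mapsto Py+Qx$.

In Hilbert spaces, $\rho$ is nondecreasing; see, e.g., [3, Theorem 10.9] for subdifferentials. In Banach spaces, López, Martín-Márquez, Wang and Xu [11] proved the substitute

$$\rho(s)\le2\rho(r),\qquad 0<s\le r. \tag{1.2}$$

Latif, Al-Mazrooei and Qin [10] study a viscosity splitting algorithm in uniformly convex and $q$-uniformly smooth spaces. They use a comparison of this kind, their (2.10), to pass from variable step sizes to a fixed one. They then identify the limit through the convergence of an approximating curve, which goes back to Reich [12] and Xu [16]. These two steps suggest the following question.

*Can the residual decrease when the step size increases? If so, by how much, and how many times?*

Reich's theorem gives the convergence of $J_r^Px$ as $r\to\infty$ when $E$ is uniformly smooth and $P$ has a zero, but it does not count oscillations. The closest quantitative results known to us are the rates of metastability of Kohlenbach and Sipoş [9] and Sipoş [13], in spaces that are uniformly convex and uniformly smooth. A bound on the number of fluctuations is a stronger kind of information. For ergodic averages of linear isometries, Avigad and Rute [1] obtained such bounds from a variation inequality whose exponent is the power type of $\delta_E$.

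In this paper, Theorem 2.1 determines the largest possible decrease in every Banach space. Theorem 2.2 bounds the number of fluctuations in the spaces considered in [10]. Theorems 2.3 and 2.4 find the exact variation exponent for completely accretive operators in $L_p[0,1]$. For $1<p<2$ it is $p'$, and so exceeds the exponent $2$ of [1]. We do not know whether the bound of Theorem 2.2 can be made polynomial for general operators; see Remark 2.2.

We need the following known facts.

**Lemma 1.1.** [15] *If $E$ is $q$-uniformly smooth, there is $K_q\ge1$ such that*

$$\|x+y\|^q\le\|x\|^q+q\langle y,\mathfrak j_q(x)\rangle+K_q\|y\|^q,\qquad x,y\in E.$$

**Lemma 1.2.** (See [2].) *Let $J_r$ be the resolvent of an $m$-accretive operator, and let $x,y\in E$ and $r,s>0$. Then:*

(i) $\|J_rx-J_ry\|\le\|\lambda(x-y)+(1-\lambda)(J_rx-J_ry)\|$ *for $0\le\lambda\le1$;*

(ii) $J_rx=J_s\big(\frac sr x+(1-\frac sr)J_rx\big)$, *and hence* $\|J_sx-J_rx\|\le|1-\frac sr|\,\|x-J_rx\|$.

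Write $w\perp y$ if $\|w\|\le\|w+\lambda y\|$ for all real $\lambda$, and put

$$k_E(t)=\sup\left\{\frac{\|y+tw\|}{\|y+w\|}:\ w\perp y,\ y+w\ne0\right\},\qquad 0\le t\le1.$$

This function is convex and $1$-Lipschitz, and $k_E(t)\ge1=k_E(1)$. It is therefore nonincreasing.

**Lemma 1.3.** [5, 6, 14] *The number $k_E(0)$ is the Lipschitz constant of the radial projection of $E$ onto its unit ball. It is smaller than $2$ if and only if $E$ is uniformly nonsquare. If $\dim E\ge3$, it equals $1$ if and only if $E$ is a Hilbert space. For $E=L_p[0,1]$, $1<p<\infty$, it equals*

$$\Lambda_p=\max_{0\le\tau\le1}\big(\tau^{p-1}+(1-\tau)^{p-1}\big)^{1/p}\big(\tau^{p'-1}+(1-\tau)^{p'-1}\big)^{1/p'}.$$

## 2. Main results

**Theorem 2.1.** *Let $E$ be a real Banach space, $P$ an $m$-accretive operator, $Q$ a mapping on $E$, and $x\in E$. Then*

$$\rho(s)\le k_E(s/r)\,\rho(r),\qquad 0<s<r.$$

*For each $E$, $s$ and $r$, the constant is optimal, even among constant mappings $Q$ with $(P+Q)^{-1}(0)\ne\emptyset$.*

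*Proof.* Put $t=s/r$, $u=x-T_sx$, $v=x-T_rx$ and $d=v-u=T_sx-T_rx$. We may assume $d\ne0$. We have

$$u/s-Qx\in PT_sx,\qquad v/r-Qx\in PT_rx.$$

Kato's lemma gives $g\in E^*$ with $g(d)=\|g\|\|d\|=1$ and $g(u)\ge tg(v)$. Set $\alpha=g(u)$. Then $\alpha\ge t(\alpha+1)$, so $\alpha>0$ and $t_1:=\alpha/(\alpha+1)\in[t,1)$.

Let $y=u-\alpha d$ and $w=(\alpha+1)d$. Since $g(y)=0$, we have $w\perp y$. Moreover, $u=y+t_1w$ and $v=y+w$. Thus

$$\|u\|\le k_E(t_1)\|v\|\le k_E(t)\|v\|.$$

For optimality, let $w\perp y$ with $w\ne0$. The Hahn-Banach theorem gives $g\in E^*$ with $g(w)=\|g\|\|w\|=1$ and $g(y)=0$. Define $P$ on the half-line $\{\lambda w:\lambda\ge-1\}$ by

$$P(\lambda w)=\ker g\quad(\lambda>-1),\qquad P(-w)=\{a:g(a)\le0\}.$$

This operator is accretive by Kato's lemma, and $J_s^Pz=\max\{g(z),-1\}w$ for all $z\in E$ and $s>0$. Take $Q\equiv w/r$ and $x=y$. Then $-w$ is a zero of $P+Q$, and

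$$\rho(s)=\|y+tw\|,\qquad \rho(r)=\|y+w\|.$$

The case $w=0$ is realized by $Q=0$ and the operator with domain $\{0\}$ and $P0=E$. $\square$

Letting $s/r\to0$ and using Lemma 1.3, we obtain the best form of (1.2).

**Corollary 2.1.** *The least constant that can replace $2$ in (1.2), for all $P,Q,x,s,r$, is the Lipschitz constant of the radial projection of $E$. In $L_p[0,1]$, $1<p<\infty$, it is $\Lambda_p$. If $\dim E\ge3$, all residuals are nondecreasing if and only if $E$ is a Hilbert space.*

Constant mappings are inverse strongly accretive, so the same conclusions hold for the class of operators in [10]. We now turn to the number of fluctuations.

**Theorem 2.2.** *Let $E$ be uniformly convex and $q$-uniformly smooth. There are constants $c,C>0$, depending only on $q$ and $K_q$, such that the function*

$$M(\varepsilon)=\exp\left(C\varepsilon^{-q'}\log\frac1{\delta_E(c\,\varepsilon^{q'+1})}\right),\qquad0<\varepsilon\le1,$$

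*has the following property. For every $m$-accretive $P$, every mapping $Q$, every $x\in E$ and all $0<r_0<R$, the interval $[r_0,R]$ can be divided into at most $M(\varepsilon)$ closed intervals, on each of which the curve $r\mapsto T_rx$ has diameter at most $\varepsilon\rho(R)$.*

*In particular, if $0<s_1<r_1\le s_2<\dots\le s_n<r_n\le R$ and*

$$\|T_{s_k}x-T_{r_k}x\|>\varepsilon\rho(R),\qquad 1\le k\le n,$$

*then $n<M(\varepsilon)$. The same holds if $|\rho(s_k)-\rho(r_k)|>\varepsilon\rho(R)$ for all $k$.*

*Proof.* By (1.2), we may assume $D:=2\rho(R)>0$. Let $J_r$ be the resolvent of the $m$-accretive operator

$$Ay=D^{-1}\big(P(x+Dy)+Qx\big),$$

and put $y_r=J_r0=(T_rx-x)/D$. Then $-y_r/r\in Ay_r$, and $\|y_r\|\le1$ for $r\le R$. For $0<t\le r\le R$ and $w\in E$, Lemma 1.2 gives

$$\|y_r-y_t\|\le\log(r/t), \tag{2.1}$$

$$y_r=J_t\big((1-t/r)y_r\big),\qquad \|J_tw-y_r\|\le\|w-y_r\|+t/r. \tag{2.2}$$

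Call a closed interval $I\subset[r_0,R]$ *$\sigma$-small* if $\{y_r:r\in I\}$ lies in a closed ball of radius $\sigma$. Put $c_0=(36K_q)^{-1/(q-1)}\le1/36$. For $0<\sigma\le1$, set

$$\gamma=c_0\sigma^{q'},\qquad\theta=\frac{\gamma\sigma}{40},\qquad\beta=\frac\theta4\,\delta_E\Big(\frac\theta4\Big),\qquad\xi=\frac{\beta\theta}2.$$

We claim that *every $\sigma$-small interval $[t_0,b]$ can be divided into at most $\beta^{-3}$ intervals that are $(1-\gamma/4)\sigma$-small.*

Let $w_0$ be the center of a ball of radius $\sigma$ containing the curve on $[t_0,b]$. We shall replace $w_0$ by finitely many approximate zeros of $A$, and then move each of them slightly toward the origin. The second operation is a quantitative form of the variational argument in [12]. If $t_0\ge\xi b$, go directly to Step 3, with $m=0$.

*Step 1: approximate zeros.* Given $t_k\le\xi b$ and $w_k$, let $t_{k+1}$ be the least $t\in[t_k,\xi b]$ with

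$$\|J_tw_k-w_k\|\ge\theta.$$

If there is no such $t$, put $t_{k+1}=\xi b$ and declare this step to be the last. In either case, set $w_{k+1}=J_{t_{k+1}}w_k$. Since $t\mapsto J_tw_k$ is continuous,

$$\|w_{k+1}-w_k\|\le\theta\quad\text{whenever }t_{k+1}>t_k. \tag{2.3}$$

Consider a step that is not the last, and suppose that $\|w_k-y_b\|\le1$, as is true for $k=0$. Put

$$u=w_k-(1-t_{k+1}/b)y_b,\qquad v=w_{k+1}-y_b.$$

By (2.2), $\|v\|\le\|u\|\le\|w_k-y_b\|+\xi\le2$. Also $\|u-v\|\ge\theta-\xi\ge\theta/2$, so that $\|u\|\ge\theta/4$. Lemma 1.2(i) and uniform convexity yield

$$\|v\|\le\Big\|\frac{u+v}2\Big\|\le\|u\|\Big(1-\delta_E\Big(\frac\theta4\Big)\Big)\le\|u\|-\beta\le\|w_k-y_b\|-\frac\beta2.$$

By induction, there are at most $2/\beta$ such steps. The construction therefore ends with $t_m=\xi b$ for some $m\le2/\beta+1$.

*Step 2: smaller balls.* Let $k<m$, and suppose that $I_k=[t_k/\xi,t_{k+1}]$ is nonempty. Put $z=w_{k+1}$. Fix $r\in I_k$ and write $e=y_r-z$.

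Since $t_1,\dots,t_k\le\xi r$, repeated use of (2.2) gives $\|w_k-y_r\|\le\sigma+k\xi\le\sigma+\theta$. Hence, by (2.3),

$$\|e\|\le\sigma+2\theta=\sigma(1+\gamma/20),\qquad\|z\|\le3.$$

The vector $a=(w_k-z)/t_{k+1}$ belongs to $Az$ and satisfies $r\|a\|\le\theta$. Accretivity gives $\langle-y_r-ra,\mathfrak j_q(e)\rangle\ge0$, and so

$$\langle z,\mathfrak j_q(e)\rangle\le-\|e\|^q+\theta\|e\|^{q-1}.$$

By Lemma 1.1 and the choice of the parameters,

$$\begin{aligned}
\|y_r-(1-\gamma)z\|^q&\le(1-q\gamma)\|e\|^q+q\gamma\theta\|e\|^{q-1}+K_q(3\gamma)^q\\
&\le\sigma^q\Big[(1-\gamma)\Big(1+\frac\gamma8\Big)+\frac\gamma8+\frac\gamma4\Big]\\
&\le\sigma^q\Big(1-\frac\gamma2\Big).
\end{aligned}$$

The point $(1-\gamma)z$ does not depend on $r\in I_k$. Since $q\le2$, the interval $I_k$ is $(1-\gamma/4)\sigma$-small.

*Step 3: the remaining parameters.* The rest of $[t_0,b]$ consists of at most $m+1$ intervals, each with ratio of endpoints at most $1/\xi$. By (2.1), each of them can be divided into at most $1+2\sigma^{-1}\log(1/\xi)$ intervals that are $\sigma/2$-small. Since $\xi\ge\beta^2$ and $1\ge\sigma\ge5760\beta$, the total number of intervals is at most

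$$\Big(\frac2\beta+2\Big)\Big(2+\frac2\sigma\log\frac1\xi\Big)\le\frac4\beta\Big(2+\frac1{1440\beta^2}\Big)\le\beta^{-3}.$$

This proves the claim.

*Step 4: iteration.* The interval $[r_0,R]$ is $1$-small. Apply the claim repeatedly, with $\sigma_0=1$ and $\sigma_{i+1}=\sigma_i(1-c_0\sigma_i^{q'}/4)$. Since $q'\ge2$,

$$\sigma_{i+1}^{-q'}\ge\sigma_i^{-q'}+c_0/2.$$

Thus $\sigma_i\le\varepsilon/4$ after at most $1+(2/c_0)(4/\varepsilon)^{q'}$ applications. In each of them $\sigma>\varepsilon/4$, and therefore

$$\beta\ge\delta_E(\theta/4)^2\ge\delta_E(c\,\varepsilon^{q'+1})^2,\qquad c=\frac{c_0}{160\cdot4^{q'+1}}.$$

For a suitable $C$, we obtain at most $M(\varepsilon)$ intervals. On each, the curve $T_rx$ has diameter at most $D\varepsilon/2=\varepsilon\rho(R)$.

Finally, each interval $(s_k,r_k)$ in the statement must contain a division point. These intervals are disjoint, so $n<M(\varepsilon)$. $\square$

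For completely accretive operators, the count is polynomial. Write $p^*=\max\{p,p'\}$.

**Theorem 2.3.** *Let $E=L_p(\mu)$, where $\mu$ is $\sigma$-finite and $1<p<\infty$. Let $P$ be $m$-accretive and completely accretive, let $Q$ be a mapping on $E$, and let $x\in E$. Then, for all $0<r_0<\dots<r_n\le R$,*

$$\sum_{k=1}^n\|T_{r_k}x-T_{r_{k-1}}x\|_p^{p^*}\le C_p\,\rho(R)^{p^*}, \tag{2.4}$$

*where $C_p$ depends only on $p$. In particular, the number of fluctuations larger than $\varepsilon\rho(R)$ is at most $C_p\varepsilon^{-p^*}$.*

*Proof.* We combine Halpern's Hilbert space argument [7] with Marcinkiewicz's truncation method [17, Chapter XII].

Let $J_r$ be the resolvent of the completely accretive operator $A=P+Qx$. Put $b=T_Rx$ and $u=x-b$, so that $u/R\in Ab$ and $\|u\|_p=\rho(R)$. For $g\in L_p$ and $0<r\le R$, define

$$z_r(g)=J_r\Big(b+g+\frac rR(u-g)\Big),\qquad d_k(g)=z_{r_k}(g)-z_{r_{k-1}}(g).$$

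Then $z_r(u)=T_rx$ and $z_r(0)=z_R(g)=b$. Moreover,

$$\|z_r(g)-z_r(\tilde g)\|_s\le\|g-\tilde g\|_s,\qquad s=1,2,\infty. \tag{2.5}$$

Let $g\in L_2\cap L_p$ and put $u_r=b+g-z_r(g)$. Then $u_r\in L_2$ by (2.5), $u_R=g$, and

$$u_r/r+(u-g)/R\in Az_r(g).$$

For $s<r$, inequality (1.1) with $\psi(t)=t^2$ gives

$$\langle u_s/s-u_r/r,\ u_r-u_s\rangle\ge0$$

in $L_2$. It follows that $\langle u_s,u_r-u_s\rangle\ge0$, that is, $\|u_r-u_s\|_2^2\le\|u_r\|_2^2-\|u_s\|_2^2$. Summation yields

$$\sum_k\|d_k(g)\|_2^2\le\|g\|_2^2. \tag{2.6}$$

This settles the case $p=2$. In the other cases, write $d_k=d_k(u)$ and let $\lambda>0$.

Suppose that $p>2$, and take $g=u\mathbf 1_{\{|u|>\lambda\}}\in L_2\cap L_p$. By (2.5), $\|d_k-d_k(g)\|_\infty\le2\lambda$. Hence (2.6) gives

$$\sum_k\mu\{|d_k|>3\lambda\}\le\lambda^{-2}\int_{\{|u|>\lambda\}}u^2\,d\mu.$$

Multiplying by $p\lambda^{p-1}$ and integrating in $\lambda$, we get

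$$\sum_k\|d_k\|_p^p\le\frac{3^pp}{p-2}\|u\|_p^p.$$

Suppose that $p<2$, and take $g=u\mathbf 1_{\{|u|\le\lambda\}}\in L_2\cap L_p$. Discard the indices with $d_k=0$, and put

$$S=\sum_k\|d_k\|_p^{p'},\qquad c_k=\|d_k\|_p^{p'}/S.$$

By (2.5), $\|d_k-d_k(g)\|_1\le2\|u-g\|_1$. Since $\sum_kc_k=1$, Chebyshev's inequality and (2.6) give

$$\sum_kc_k^2\,\mu\{|d_k|>2\lambda c_k\}\le\lambda^{-2}\int_{\{|u|\le\lambda\}}u^2\,d\mu+2\lambda^{-1}\int_{\{|u|>\lambda\}}|u|\,d\mu.$$

The same integration yields

$$\sum_kc_k^{2-p}\|d_k\|_p^p\le2^pp\Big(\frac1{2-p}+\frac2{p-1}\Big)\|u\|_p^p.$$

The left side equals $S^{p-1}$, because $p'(2-p)+p=p'$. This proves (2.4). $\square$

For $p=2$ the residual never decreases. For every other $p$, it can decrease as often as (2.4) allows, up to a constant factor.

**Theorem 2.4.** *Let $1<p<\infty$, $p\ne2$. There is $c_p>0$ with the following property. For every sufficiently large $n$, there exist an $m$-accretive and completely accretive operator $P$ in $L_p[0,1]$ having a zero, and numbers $0<s_1<r_1\le s_2<\dots\le s_n<r_n\le R$, such that, for $x=0$ and $Q=0$,*

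$$\rho(s_k)-\rho(r_k)\ge c_p\,n^{-1/p^*}\rho(R)>0,\qquad1\le k\le n.$$

*Consequently, the exponent in (2.4) cannot be lowered.*

*Proof.* We first work on a measure space with finitely many atoms. We construct closed convex sets $C_0\supset C_1\supset\dots\supset C_{2n}$ whose elements $y^{(l)}$ of least $L_2$-norm have oscillating $L_p$-norms.

*Step 1: the nested sets.* Put $e=n^{-1/p^*}$. Take two atoms of masses $1/3$ and $2/3$, and impose $y_1-y_2=3$ on the corresponding coordinates. Write $y_1=\omega+2$ and $y_2=\omega-1$. These atoms contribute $\omega^2+2$ to $\|y\|_2^2$, and they contribute

$$F(\omega)=\tfrac13|\omega+2|^p+\tfrac23|\omega-1|^p$$

to $\|y\|_p^p$. Since $p\ne2$, we have $F'(0)=\frac p3(2^{p-1}-2)\ne0$.

If $p>2$, add $n$ atoms of mass $1$, with coordinates $h_1,\dots,h_n$. Let $C_0=\{y_1-y_2=3\}$ and

$$C_{2k-1}=C_{2k-2}\cap\{\omega-h_k\ge2e\},\qquad C_{2k}=C_{2k-1}\cap\{h_k\le-2e\}.$$

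At $y^{(2k-1)}$ we have $(\omega,h_k)=(e,-e)$, and at $y^{(2k)}$ we have $(\omega,h_k)=(0,-2e)$. At both points, $h_i=-2e$ for $i<k$ and $h_i=0$ for $i>k$.

If $p<2$, add one atom of mass $1/n$, with coordinate $h$. Let $C_0=\{y_1-y_2=3,\ h\le-ne\}$ and

$$C_{2k-1}=C_{2k-2}\cap\{\omega-h\ge(n+k)e\},\qquad C_{2k}=C_{2k-1}\cap\{h\le-(n+k)e\}.$$

At $y^{(2k)}$ we have $(\omega,h)=(0,-(n+k)e)$. At $y^{(2k-1)}$ we have $(\omega,h)=(e,\bar h)$, where $\bar h=-(n+k-1)e$. Indeed, every point of $C_{2k-1}$ satisfies $h\le\bar h$, and hence

$$e(\omega-e)+\frac{\bar h}n(h-\bar h)\ge e(\omega-e+\bar h-h)\ge0,$$

which characterizes the element of least norm. Note that the added atom contributes $(1+k/n)^p$ to $\|y^{(2k)}\|_p^p$, since $n^{p-1}e^p=1$.

In both cases,

$$\|y^{(l)}\|_p^p=F(\omega_l)+G_l,$$

where $\omega_l$ alternates between $0$ and $e$, $0\le G_l\le2^p$, and $|G_l-G_{l-1}|\le p2^p/n$. We have $e\to0$ and $ne\to\infty$. Thus, for large $n$, either all odd or all even steps decrease $\|y^{(l)}\|_p^p$ by at least $|F'(0)|e/2$. The norms lie between two positive constants depending only on $p$. Hence, for some $c_p>0$,

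$$\|y^{(l-1)}\|_p-\|y^{(l)}\|_p\ge2c_p\,e\,\|y^{(2n)}\|_p>0\quad\text{for }n\text{ values of }l. \tag{2.7}$$

Now divide all masses by their sum. This changes neither the points $y^{(l)}$ nor (2.7). We may thus identify our vectors with the step functions of a finite partition of $[0,1]$.

*Step 2: the operator.* Let $\varphi_l(y)$ be the sum of the amounts by which $y$ violates the constraints introduced in $C_l$. For $L>1$, put

$$\Phi=\sum_{l=0}^{2n}L^{-2l}\varphi_l.$$

Since $\omega=y_1-2$, this is a finite sum of real-valued convex functions, each depending on one coordinate or on the difference of two coordinates.

Let $\partial\Phi$ be the subdifferential for the $L_2$ inner product on the step functions, and let $\mathbb E$ be the conditional expectation onto them. Define

$$Py=\partial\Phi(y)+\ker\mathbb E$$

for these step functions $y$, and $Py=\emptyset$ otherwise.

Let $a\in Py$, $\tilde a\in P\tilde y$ and $d=y-\tilde y$. Let $\chi$ be nondecreasing with $\chi(0)=0$. By the sum rule, $\int(a-\tilde a)\chi(d)$ is a sum of terms of the forms

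$$\alpha\big(\chi(d_i)-\chi(d_j)\big)\ \text{ with }\alpha(d_i-d_j)\ge0,\qquad \alpha\chi(d_i)\ \text{ with }\alpha d_i\ge0.$$

It is therefore nonnegative. Taking $\chi=\psi'$ proves (1.1) for differentiable Lipschitz $\psi$, and monotone approximation gives the general case. So $P$ is completely accretive. It is $m$-accretive, with resolvent $(Id+r\partial\Phi)^{-1}\mathbb E$, and every point of $C_{2n}$ is a zero of $P$.

Put $t_l=L^{2l+1}$. The point $z=J_{t_l}^P0$ minimizes $\frac12\|\cdot\|_2^2+t_l\Phi$. Comparison with $y^{(l)}$ gives, for fixed $n$,

$$\tfrac12\|z\|_2^2+L\sum_{i\le l}\varphi_i(z)\le\tfrac12\|y^{(l)}\|_2^2+O(1/L).$$

Hence $z\to y^{(l)}$ and $\rho(t_l)\to\|y^{(l)}\|_p$ as $L\to\infty$. For large $L$, the assertion follows from (2.7) with $R=t_{2n}$. $\square$

**Remark 2.1.** Some geometric assumption is needed in Theorem 2.2. For $p=1$, use the second construction above with $e=1/2$. Then $F(0)-F(e)=1/6$, the numbers $G_l$ lie in $[0,1]$, and $G_{2k-1}=G_{2k-2}$. So in $L_1[0,1]$ the residual can make arbitrarily many decreases of a fixed relative size.

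**Remark 2.2.** For arbitrary $m$-accretive operators in $L_p[0,1]$, $1<p<\infty$, $p\ne2$, and small $\varepsilon$, the largest possible number of decreases exceeding $\varepsilon\rho(R)$ lies between

$$c\,\varepsilon^{-p^*}\qquad\text{and}\qquad\exp\big(C\varepsilon^{-\max\{2,p'\}}\log(1/\varepsilon)\big),$$

with constants depending on $p$. We have closed this gap only for completely accretive operators.

Finally, we apply Theorem 2.2 to viscosity approximation. Let $f:E\to E$ be a contraction with coefficient $\kappa\in(0,1)$, and let $x_r$ be the unique solution of

$$x_r=J_r^Pf(x_r).$$

If $P=Id-N$ with $N$ nonexpansive, then $x_r=\tau f(x_r)+(1-\tau)Nx_r$ with $\tau=1/(1+r)$. This is the curve of [16]. It is used in [10] with $N$ a convex combination of a $W$-mapping and a forward-backward mapping.

**Theorem 2.5.** *Let $E$ be uniformly convex and $q$-uniformly smooth, and let $P$ be an $m$-accretive operator with a zero $\bar z$. Let $f$, $\kappa$ and $x_r$ be as above, and put $D=\|f(\bar z)-\bar z\|/(1-\kappa)$. Let $0<\varepsilon\le1$, and choose a positive integer $m$ with $\kappa^m\le\varepsilon/4$. Then, for every increasing sequence $\{r_k\}$ of positive numbers,*

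$$\#\{k:\|x_{r_{k+1}}-x_{r_k}\|>\varepsilon D\}\le M\Big(\frac{(1-\kappa)\varepsilon}8\Big)^m,$$

*where $M$ is the function of Theorem 2.2.*

*Proof.* The closed ball $B$ with center $\bar z$ and radius $D$ is invariant under $f$ and under every $J_r^P$. It therefore contains every $x_r$. Put $\varepsilon_1=(1-\kappa)\varepsilon/8$.

Suppose that $\|x_r-z\|\le d$ on a compact interval $I\subset(0,\infty)$, for some $z\in B$. Then

$$\|x_r-J_r^Pf(z)\|\le\kappa d,\qquad r\in I.$$

The residual at $f(z)$, with $Q=0$, is at most $2D$. By Theorem 2.2, $I$ can be divided into at most $M(\varepsilon_1)$ intervals on which $J_r^Pf(z)$ has diameter at most $2\varepsilon_1D$. On each of them, $x_r$ stays within $\kappa d+2\varepsilon_1D$ of a single point of $B$.

Start with $z=\bar z$ and $d=D$, and repeat this $m$ times. Any compact interval is then divided into at most $M(\varepsilon_1)^m$ intervals, on each of which the curve lies in a ball of radius

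$$\kappa^mD+\frac{2\varepsilon_1D}{1-\kappa}\le\frac{\varepsilon D}2.$$

Every jump larger than $\varepsilon D$ crosses a division point, and the bound does not depend on the compact interval. $\square$

Taking $f$ constant in this argument gives a quantitative form of Reich's convergence theorem in these spaces. It also follows directly from Theorem 2.2.

**Corollary 2.2.** *Let $E$ be uniformly convex and $q$-uniformly smooth, let $P$ be an $m$-accretive operator with a zero $\bar z$, and let $x\in E$. For $0<\varepsilon\le1$ and every increasing sequence $\{r_k\}$ of positive numbers,*

$$\#\{k:\|J_{r_{k+1}}^Px-J_{r_k}^Px\|>2\varepsilon\|x-\bar z\|\}\le M(\varepsilon).$$

*In particular, $J_r^Px$ converges strongly as $r\to\infty$.*
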